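# Near-Optimal Off-Policy Inference for Every Adaptive Log

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation in contextual bandits when the logging policies are chosen adaptively and nothing is assumed about them. We give a finite-sample confidence interval whose only input besides the log is the confidence level. Its width is bounded by an explicit functional of the policies that were actually deployed. For every log, this bound is within a factor $O(\log N\sqrt{\log\log N})$ of the minimax error of an analyst who is told in advance that the logger will explore at least that much. One procedure is therefore nearly optimal under all coverage conditions that are preserved by additional exploration. We prove that a factor of order $(\log N/\log\log N)^{3/4}$ is unavoidable. Maximizing the lower bound of the interval gives a nearly optimal offline learning algorithm.

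## 1 Introduction

A deployed contextual bandit system keeps changing its policy. Models are retrained, actions are launched for some users and withdrawn for others, and these decisions depend on earlier rewards. Karampatziakis, Langford and Mineiro [1] treat such logs by applying a dual empirical likelihood to two martingale estimating equations, and argue that these equations carry all of the information. Their interval has an asymptotic guarantee and weights all rounds equally.

This leaves three questions. How much does a given adaptive log reveal about a policy? Can one procedure extract that much from every log? Are martingale estimating equations enough to do so?

Existing answers start from a coverage condition, such as a floor on the propensities or a moment bound on the importance weights, and design a method for it. We answer the questions for all such conditions at once, up to logarithmic factors. The contributions are as follows.

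- We define a functional $\varepsilon_b(\nu)$ of the realized logging policies. It depends on the order in which contexts were explored.
- We reweight the estimating equations of [1] to obtain an interval that is valid for every logger and has width $O(\varepsilon_b(\nu))$ (Theorem 1).
- We prove a matching lower bound for **every** $\nu$ (Theorem 2). Whenever our weights fail to cover the target policy, their trajectory describes a logger that defeats all estimators.
- We show that any procedure that serves all logs must lose a power of $\log N$ (Theorem 3).
- We obtain the corresponding upper and lower bounds for policy learning (Theorem 4).

## 2 Related Work

Betting methods give finite-sample versions of the interval in [1], including for adaptive logs [2, 3]. Their bet in a round does not vary with the context. For i.i.d. logs, logarithmic smoothing [4] and betting [5] give bounds that depend on second moments. Lemma 1 below is the standard inequality behind these methods. Our contribution is the choice of weights and the proof of their optimality.

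Asymptotic intervals for adaptive logs use stabilizing weights [6, 7, 9] or stability of the propensities [10]. We borrow the idea of spending a unit of weight over time from the stick-breaking weights of Hadad et al. [7]. The decorrelating weights of [19] are related. The closest work is Zhan et al. [8], whose weights depend on the context. Those weights are normalized using future policies, and their limit theorem assumes discrete contexts, a propensity floor and stable assignment probabilities. For non-adaptive loggers, pooling the propensities is efficient [11].

Lee and Ma [12] prove local minimax optimality of augmented inverse propensity weighting in the large-sample regime. Minimax rates for learning from adaptive logs are known under decaying propensity floors [13, 14], and [14] also gives a data-dependent upper bound. In linear models, adaptivity is known to make estimation harder [17, 18]. We know of no earlier bound that is matched for every sequence of logging policies. Our lower bounds use the familiar device of randomizing rewards over many small cells [15, 16].

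## 3 Notation and Warm-up

Context-reward pairs $(x_n,\mathbf r_n)$, $n\le N$, are i.i.d. Contexts lie in a standard Borel space, the action set is finite, and rewards lie in $[0,1]$. Before round $n$ the logger chooses a policy $h_n$ using the past and its own randomness. Let $\mathcal F_n$ contain everything up to that choice, and write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. The pair $(x_n,\mathbf r_n)$ is independent of $\mathcal F_n$. Then $a_n\sim h_n(\cdot|x_n)$ is drawn and $r_n=\mathbf r_n(a_n)$ is observed.

The analyst sees $(h_n,x_n,a_n,r_n)_{n\le N}$. As in [8, 14], past policies can be evaluated at any context. The rule that selected them is unknown.

Fix a target policy $\pi$. Let $P_\pi$ be the law of $z=(x,a)$ with $a\sim\pi(\cdot|x)$, and write $P_\pi[f]$ for the integral of $f$. If $\mu(z)$ is the mean reward, the value of $\pi$ is $V=P_\pi[\mu]$. Define the importance weight and the **exposure** by
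$$
w_n=\frac{\pi(a_n|x_n)}{h_n(a_n|x_n)},\qquad u_n(z)=\min\Big\{1,\frac{h_n(a|x)}{\pi(a|x)}\Big\}.
$$
For deterministic $\pi$, the exposure is the propensity of the target action. We allow $u_n=0$. In particular, optional stopping is covered by setting $u_n=0$ after the stopping time.

The **exposure law** $\nu$ of a log is the law of $(u_1(z),\dots,u_N(z))$ under $z\sim P_\pi$, with the realized policies held fixed. It is a random probability measure on $[0,1]^N$. We write $\nu'\succeq\nu$ if some coupling has $u'_n\ge u_n$ for all $n$.

**The benchmark.** Let $\mathcal R_\alpha(\nu)$ be the infimum of all $e$ with the following property. For every context distribution and target policy there is an estimator, which may depend on both and on $\nu$, such that
$$
\Pr(|\hat V-V|>e)\le\alpha
$$
for all reward distributions and loggers whose exposure law is almost surely $\succeq\nu$.

Suppose some method has error at most $e(\nu)$ with probability $1-\alpha$, and that $e(\nu)$ never increases when exploration is added. Then $e(\nu)\ge\mathcal R_\alpha(\nu)$ for all $\nu$. Competing with $\mathcal R_\alpha$ thus means competing with all such guarantees.

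**The functional.** A **ladder** for $\nu$ with height $\varepsilon>0$ and budget $b\ge1$ is a sequence $1\ge\rho_1\ge\dots\ge\rho_N\ge\varepsilon$ such that
$$
\nu\Big\{u:\ \sum_{k\le n}\frac{u_k}{\rho_k}\le\frac b{\varepsilon^2}\Big\}\ \ge\ \rho_n\qquad\text{for all }n\le N. \tag{1}
$$
Let $\varepsilon_b(\nu)$ be the supremum of the heights of such ladders. Informally, $\rho_n$ is the mass of pairs that are still poorly explored, and exposure counts for more when few such pairs remain.

Adding exploration cannot increase $\varepsilon_b$. Taking $\rho\equiv1$ and rescaling heights gives
$$
N^{-1/2}\le\varepsilon_1(\nu)\le\varepsilon_b(\nu)\le\sqrt b\,\varepsilon_1(\nu).
$$
Throughout, $K=\lceil\log_2N\rceil+1$.

### 3.1 Pedagogical Example

Consider two stages of $N/2$ rounds each. In a *pilot*, every context has exposure $p$. In a *launch*, the exposure is $0$ on a segment of mass $q$ and $1$ elsewhere. Assume $\max\{p,1/(Np)\}\le q\le1/2$.

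If the launch comes first, the pilot is needed only for the segment. The ladder $\rho\equiv q$ is optimal up to a constant, and $\varepsilon_1\asymp\sqrt{q/(Np)}$.

If the pilot comes first, the segment may have been chosen after looking at the pilot's rewards. The analyst can use the pilot for everyone or give up on the segment. The ladder that equals $1$ during the pilot and $q$ afterwards gives $\varepsilon_1\asymp\min\{q,(Np)^{-1/2}\}$.

The two logs contain the same policies and differ only in their order. The example suggests that large weights become affordable once few contexts still need them. This rule turns out to be nearly optimal for every log.

## 4 Off-Policy Estimation and Confidence Interval

### 4.1 Reweighted Estimating Equations

An **allocation** is a sequence of $\mathcal F_n$-measurable functions $\gamma_n(z)\ge0$ that vanish where $u_n=0$ and satisfy $\Gamma_N\le1$, where $\Gamma_n=\sum_{k\le n}\gamma_k$. Define
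$$
W_n=w_n\gamma_n(x_n,a_n),\qquad m=P_\pi[1-\Gamma_N],\qquad\sigma^2=\sum_nP_\pi[\gamma_n^2/u_n],
$$
with $0/0=0$. The constraint $\mathbb E_n[w_n]=1$ of [1] becomes $\sum_n\mathbb E_n[W_n]=1-m$. For fixed $\lambda,\ell>0$ put
$$
\begin{aligned}
v_{\rm lb}&=\frac1\lambda\Big(\sum_n\log(1+\lambda W_nr_n)-\ell\Big),\\
v_{\rm ub}&=1-\frac1\lambda\Big(\sum_n\log\big(1+\lambda W_n(1-r_n)\big)-\ell\Big).
\end{aligned}\tag{2}
$$
These are dual likelihood bounds at a fixed multiplier. With $w_n$ replaced by $NW_n$, the dual likelihood $l_v(\beta,\tau)$ of [1] at $\beta=0$, $\tau=\lambda/(N+\lambda v)$ is at least $\sum_n\log(1+\lambda W_nr_n)-\lambda v$. As in [1], the missing mass $m$ widens the interval without having to be estimated.

**Lemma 1.** With probability at least $1-4e^{-\ell}$,
$$
v_{\rm lb}\le V\le v_{\rm ub}\qquad\text{and}\qquad v_{\rm ub}-v_{\rm lb}\le m+\lambda\sigma^2+4\ell/\lambda .
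$$

The proof is in Appendix A.

### 4.2 Off-Policy Confidence Interval

Set $\ell=\log(6K/\alpha)$ and $\Lambda=\lceil8K\ell\rceil$. For each scale $\varepsilon\in\{1,\frac12,\dots,2^{-(K-1)}\}$, let $L=\Lambda/\varepsilon^2$ and make one pass over the log. The pass maintains a level $\hat\rho$, which starts at $1$.

1. With $S_0=0$ and $\hat\rho_n$ the current level, define
$$
S_n=S_{n-1}+u_n/\hat\rho_n,\qquad\Gamma_n=\min\{1,S_n/L\},\qquad\gamma_n=\Gamma_n-\Gamma_{n-1}.
$$
Call $z$ *open* after round $n$ if $S_n(z)<L$.
2. Record $q_n=\sum_a\pi(a|x_n)\,\mathbf 1\{S_n(x_n,a)<L\}$.
3. While $\hat\rho>\varepsilon$, hold $\hat\rho$ fixed for a block of $\Lambda/\hat\rho$ rounds. Halve it at the end of the block if the block's $q_n$ sum to at most $2\Lambda$. Once $\hat\rho=\varepsilon$, keep it there.
4. At the end of the pass, compute (2) with $\lambda=\ell/\varepsilon$.

The interval $I$ is the intersection of these $K$ intervals with $[0,1]$, and its midpoint is our estimator. The level $\hat\rho$ tracks the open mass, so the procedure does not need the context distribution. It evaluates $h_k(\cdot|x_n)$ only for $k\le n$.

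**Theorem 1.** For every environment, logger and $\alpha\in(0,1)$, on an event of probability at least $1-\alpha$,
$$
V\in I\qquad\text{and}\qquad|I|\le12\,\varepsilon_{3\Lambda}(\nu),
$$
where $\nu$ is the realized exposure law.

The proof is in Appendix B. The same appendix shows that
$$
\varepsilon_b(\nu)^2\ \le\ bK\Big/\sum_n\frac1{P_\pi[1/u_n]}. \tag{3}
$$
When $\pi\ll h_n$ we have $P_\pi[1/u_n]\le1+\mathbb E_n[w_n^2]$. So $I$ attains the rate of inverse second moment weighting up to logarithms, with no stability assumption.

The bound (3) can be very loose. Suppose half of the contexts are logged on-policy in the first $N/2$ rounds only, and the other half in the remaining rounds only. Then the right side of (3) is infinite and equal weights leave $m=1/2$, while $\varepsilon_b\le\sqrt{2b/N}$.

### 4.3 Optimality for Every Log

**Theorem 2.** Let $\alpha\le1/8$ and $\ell_0=\log\frac1{4\alpha}$. For every law $\nu$ on $[0,1]^N$ and every $b\ge1$,
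$$
\mathcal R_\alpha(\nu)\ \ge\ \frac{\varepsilon_b(\nu)}8\,\min\Big\{1,\sqrt{\frac{\ell_0}{bK}}\Big\}.
$$

The proof, in Appendix C, uses two actions and binary rewards. It applies to any atomless context distribution and any deterministic target. Since $3\Lambda\le27K\ell$, Theorems 1 and 2 combine into the main result.

**Corollary 1.** Let $\alpha\le1/8$. For every environment and logger, on an event of probability at least $1-\alpha$, the interval contains $V$ and
$$
|I|\ \le\ 500\,K\sqrt{\ell/\ell_0}\ \,\mathcal R_\alpha(\nu)\ =\ O\big(\log N\sqrt{\log\log N}\big)\,\mathcal R_\alpha(\nu).
$$

In this sense the martingale equations of [1] do carry all of the information, once they are reweighted by context.

### 4.4 The Cost of Not Knowing the Log

The benchmark may use a different estimator for each $\nu$. No single estimator can match it up to a constant.

**Theorem 3.** Fix $\alpha\le1/8$. Suppose that an estimator satisfies $|\hat V-V|\le F\,\mathcal R_\alpha(\nu)$ with probability at least $1-\alpha$ for every environment and logger. Then for all large $N$,
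$$
F\ \ge\ c\sqrt\alpha\,\Big(\frac{\log N}{\log\log N}\Big)^{3/4},
$$
where $c>0$ is absolute. This holds even if the estimator knows the context distribution.

The proof is in Appendix D.

### 4.5 Offline Contextual Bandit Learning

Following [1], we learn by maximizing a lower confidence bound. Given a finite class $\Pi$, compute $I$ for each policy at level $\alpha/|\Pi|$, and let $\hat\pi$ have the largest lower endpoint. Write $\nu_\pi$ for the exposure law of $\pi$.

**Theorem 4.**

(a) Let $b=3\lceil8K\log(6K|\Pi|/\alpha)\rceil$. With probability at least $1-\alpha$,
$$
V(\pi)-V(\hat\pi)\le12\,\varepsilon_b(\nu_\pi)\qquad\text{for all }\pi\in\Pi .
$$

(b) Let $\nu$ be any law on $[0,\frac12]^N$, let $b\ge1$, and let $d\ge1$ be an integer. There are a class of $2^d$ policies and a family of problems in which $\nu_\pi\succeq\nu$ for every $\pi\in\Pi$, with the following property. Any rule that selects a member of $\Pi$ has, in one of these problems and with probability at least $1/10$, regret at least
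$$
\frac{\varepsilon_b(\nu)}{100}\min\Big\{1,\sqrt{\frac d{bK}}\Big\}.
$$

For fixed $\alpha$ the bounds differ by a factor $O(\log N\sqrt{\log\log N})$, uniformly in $\nu$ and $|\Pi|$. The restriction to $[0,\frac12]$ leaves room to explore two competing actions. The proof is in Appendix E.

## 5 Conclusions

The ladder functional determines, up to logarithms, the best guarantee for an adaptive log among guarantees that respect additional exploration. One interval attains it on all logs.

The optimal power of $\log N$ lies between $3/4$ and $1$, and we have not determined it. Our benchmark is a worst case over rewards and over loggers that explore more. A reward model, knowledge of the logging algorithm, or a guarantee that can deteriorate with extra exploration may do better on a particular log. We have not optimized constants or run experiments.

## A Proof of Lemma 1

Since $\gamma_n$ is $\mathcal F_n$-measurable and vanishes where $u_n=0$,
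$$
\sum_n\mathbb E_n[W_nr_n]=P_\pi[\Gamma_N\mu]\le V,\qquad\sum_n\mathbb E_n[W_n^2]\le\sigma^2. \tag{4}
$$
Let $Y_n=\lambda W_nr_n\ge0$. The inequalities $1+y\le e^y$ and, for $y\ge0$, $(1+y)^{-1}\le1-y+y^2$ give
$$
\mathbb E_n[1+Y_n]\le e^{\mathbb E_nY_n},\qquad\mathbb E_n[(1+Y_n)^{-1}]\le e^{-\mathbb E_nY_n+\mathbb E_nY_n^2}.
$$
Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2e^{-\ell}$,
$$
\sum_n(\mathbb E_nY_n-\mathbb E_nY_n^2)-\ell\ \le\ \sum_n\log(1+Y_n)\ \le\ \sum_n\mathbb E_nY_n+\ell .
$$
By (4), this implies
$$
0\le V-v_{\rm lb}\le P_\pi[(1-\Gamma_N)\mu]+\lambda\sum_n\mathbb E_n[W_n^2r_n^2]+2\ell/\lambda .
$$
Repeat the argument with $1-r_n$ and add the two bounds, using $r^2+(1-r)^2\le1$. ∎

## B Proof of Theorem 1

Fix a scale $\varepsilon$, and let $m_n=P_\pi(S_n<L)$ be the open mass. It is nonincreasing in $n$, and $m\le m_N$. Because $S_n$ is $\mathcal F_n$-measurable, $\mathbb E_n[q_n]=m_n$.

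**The block tests are accurate.** Whether a block starts at round $n$, and its length, are $\mathcal F_n$-measurable. Let $Q$ and $M$ be the sums of $q_k$ and $m_k$ over a completed block. Since $q_k\in[0,1]$, the variable $\exp(\theta Q-(e^\theta-1)M)$ has conditional mean at most $1$ for every real $\theta$.

Taking $\theta=\pm\log2$ shows that each of the events
$$
\{Q>2\Lambda,\ M\le\Lambda\},\qquad\{Q\le2\Lambda,\ M\ge4\Lambda\}
$$
has conditional probability at most $e^{-\Lambda/3}$. A block at level $\hat\rho$ has $\Lambda/\hat\rho$ rounds. So outside an event of probability at most $2Ne^{-\Lambda/3}\le2e^{-\ell}$, every completed block satisfies:

- (i) If it ends with a halving, then $m_n<4\hat\rho$ at its last round.
- (ii) If it does not, then $m_n>\hat\rho$ at its first round.

We work on the event that (i), (ii) and Lemma 1 hold at all scales. Its probability is at least $1-6Ke^{-\ell}=1-\alpha$. On this event $V\in I$.

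**The variance is small.** By (i), the open mass is at most $8\hat\rho$ when level $\hat\rho$ is entered. This also holds at the initial level. Only open pairs receive weight, so $\sum P_\pi[\gamma_n]\le8\hat\rho$ over the rounds at that level.

In those rounds $\gamma_n/u_n\le1/(L\hat\rho)$. Each level therefore contributes at most $8/L$ to $\sigma^2$, and
$$
\sigma^2\le8K/L\le\varepsilon^2/\ell .
$$
By Lemma 1, the interval at scale $\varepsilon$ has width at most $m_N+5\varepsilon$.

**A large open mass yields a ladder.** Suppose that $m_N\ge\varepsilon$. Call round $n$ *late* if $m_n<\hat\rho_n$. No round at level $\varepsilon$ is late.

At a level $\hat\rho>\varepsilon$, consider the block that contains the first late round. By (ii), a further block at the same level either ends with a halving or is cut off at $N$. Thus the level has at most $2\Lambda/\hat\rho$ late rounds. Summing over levels, there are at most $2\Lambda/\varepsilon$ late rounds in all.

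In a late round $u_k/m_k\le1/\varepsilon$. In any other round $u_k/m_k\le u_k/\hat\rho_k$. Hence every $z$ that is open after round $n$ satisfies
$$
\sum_{k\le n}\frac{u_k(z)}{m_k}\le S_n(z)+\frac{2\Lambda}{\varepsilon^2}\le\frac{3\Lambda}{\varepsilon^2}.
$$
These pairs have mass $m_n$. So $\rho_n=m_n$ is a ladder with height $\varepsilon$ and budget $3\Lambda$, which gives $\varepsilon\le\varepsilon_{3\Lambda}(\nu)$.

**Conclusion.** If $\varepsilon_{3\Lambda}(\nu)=1$, the width bound is trivial. Otherwise take the smallest scale $\varepsilon>\varepsilon_{3\Lambda}(\nu)$. The finest scale is at most $N^{-1/2}\le\varepsilon_{3\Lambda}(\nu)$, so $\varepsilon\le2\varepsilon_{3\Lambda}(\nu)$. The previous step gives $m_N<\varepsilon$ at this scale. Therefore $|I|\le6\varepsilon\le12\varepsilon_{3\Lambda}(\nu)$. ∎

**Proof of (3).** It suffices to consider a ladder of height $\varepsilon\ge N^{-1/2}$. The sets in (1) decrease with $n$. On an atomless extension of $\nu$ we can therefore choose subsets $E_1\supseteq\dots\supseteq E_N$ of them with probabilities exactly $\rho_n$.

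Let $T$ be the last $n$ for which $E_n$ occurs, and $T=0$ if there is none. Cauchy–Schwarz gives $1/\mathbb E[1/u_n]\le\mathbb E[u_n\mathbf 1_{E_n}]/\rho_n^2$. Thus
$$
\sum_n\frac1{\mathbb E[1/u_n]}\le\mathbb E\sum_{n\le T}\frac{u_n}{\rho_n^2}\le\frac b{\varepsilon^2}\,\mathbb E\Big[\frac{\mathbf 1\{T\ge1\}}{\rho_T}\Big].
$$
Since $\Pr(T\ge1,\ \rho_T\le y)\le y$ and $\rho_T\ge\varepsilon$, the last expectation is at most $1+\log(1/\varepsilon)\le K$. ∎

## C Proof of Theorem 2

We use the chain rule for relative entropy and three standard inequalities [20]:
$$
\mathrm{KL}\le\chi^2,\qquad\mathrm{TV}\le\sqrt{\mathrm{KL}/2},\qquad P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.
$$
In particular, a coin with mean $\frac12+y$ has relative entropy at most $4y^2\le1$ from a fair coin.

Fix a ladder of height $\varepsilon\ge N^{-1/2}$. Put $j_n=\lceil\log_2(1/\rho_n)\rceil$ and $J=j_N$. Then $j_n$ is nondecreasing, $J+1\le K$, and $2^J\le2/\varepsilon$.

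**Splitting $\nu$.** For $0\le j\le J$ let
$$
G_j=\Big\{u:\ \sum_{n:\,j_n\le j}2^{j_n}u_n\le\frac{2b}{\varepsilon^2}\Big\}.
$$
Apply (1) at the last $n$ with $j_n\le j$ to get $\nu(G_j)\ge2^{-j}$. If there is no such $n$, then $\nu(G_j)=1$.

Let $p_j=2^{-j-1}$ for $j<J$, and $p_J=2^{-J}$. For $j=J,J-1,\dots,0$ in turn, remove from what remains of $\nu$ a submeasure of mass $p_j$ carried by $G_j$. This is possible because $\sum_{i\ge j}p_i=2^{-j}$. We obtain
$$
\nu=\sum_{j=0}^Jp_j\nu_j,
$$
where each $\nu_j$ is a probability measure with $\nu_j(G_j)=1$.

**Contexts and policies.** A context consists of the following independent parts:

- a cell $c$, uniform on $\{1,\dots,M\}$;
- trajectories $u^j\sim\nu_j$ for $0\le j\le J$;
- a uniform string $s\in\{0,1\}^J$.

Any atomless context distribution can be mapped onto this one. The target always plays action 1, and action 2 always pays $0$.

Given an array $\xi\in\{0,1\}^{M\times J}$, the *depth* $\kappa(x)$ is the length of the common prefix of $s$ and row $c$ of $\xi$. For every $\xi$, the depth equals $j$ with probability $p_j$, independently of the trajectories. Define
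$$
h_n(1|x)=\begin{cases}\max_{j\ge j_n}u^j_n&\text{if }\kappa(x)\ge j_n,\\[2pt]1&\text{otherwise.}\end{cases}\tag{5}
$$
Then $h_n(1|x)\ge u_n^{\kappa(x)}$ for all $n$, and $u^{\kappa(x)}\sim\nu$. So the exposure law is $\succeq\nu$ for every $\xi$.

The policy $h_n$ depends only on the first $j_n$ columns of $\xi$. We reveal these columns before round $n$, which can only help the analyst.

**Two worlds.** Let
$$
\Delta=\frac\varepsilon4\min\Big\{1,\sqrt{\frac{\ell_0}{bK}}\Big\},\qquad\text{so that }2^J\Delta\le\tfrac12 .
$$

In *world 1*, $\xi$ is drawn uniformly at the start. Action 1 pays a coin with mean $\frac12+2^J\Delta\,\mathbf 1\{\kappa(x)=J\}$. This world is a mixture of admissible problems, each with $V=\frac12+\Delta$.

In *world 0*, action 1 pays a fair coin, so $V=\frac12$. Whenever (5) needs new columns of $\xi$, the logger draws them from their world 1 conditional law given the transcript so far. On transcripts that are impossible in world 1, it draws them arbitrarily. This is an admissible adaptive logger.

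**The worlds are close.** Let $P_1,P_0$ be the laws of the transcript. Columns, contexts and actions have the same conditional laws in both worlds. Only rewards of action 1 contribute to the chain rule.

Rounds that revisit a cell contribute at most $N^2/M$ in total. In a new cell, the unrevealed entries of $\xi$ are still uniform under $P_1$. The conditional mean of the reward is therefore
$$
\tfrac12+2^{j_n}\Delta\,\mathbf 1\{\kappa(x_n)\ge j_n\}.
$$
Action 1 is played on a context of depth at least $j_n$ with probability at most $2^{-j_n}\sum_{j\ge j_n}\mathbb E[u^j_n]$. Hence
$$
\begin{aligned}
\mathrm{KL}(P_1\|P_0)&\le\frac{N^2}M+4\Delta^2\sum_n2^{j_n}\sum_{j\ge j_n}\mathbb E[u_n^j]\\
&=\frac{N^2}M+4\Delta^2\sum_{j=0}^J\mathbb E\sum_{n:\,j_n\le j}2^{j_n}u^j_n\ \le\ \frac{N^2}M+\frac{8\Delta^2Kb}{\varepsilon^2}.
\end{aligned}\tag{6}
$$
The last term is at most $\ell_0/2$. For large $M$ the relative entropy is below $\ell_0$, so the two error probabilities of any test sum to more than $2\alpha$.

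An estimator with error below $\Delta/2$ with probability $1-\alpha$ in both worlds would give a better test. Thus $\mathcal R_\alpha(\nu)\ge\Delta/2$. Take the supremum over ladders. ∎

## D Proof of Theorem 3

We construct a random log that is hard for any single estimator, although its typical realizations have small $\mathcal R_\alpha$. Notation in this appendix is local. Let $k$ be a large power of two, and set
$$
J=k^2,\qquad y_i=2^{-J}J^{-4i},\qquad s=y_J,\qquad M=s^{-5},\qquad H=J/s^2,\qquad p=\frac1{10k}.
$$

**The log.** Region $g\in\{1,\dots,J\}$ has mass $2^{-g}$ and consists of $M$ equally likely contexts, called cells. One further cell carries the remaining mass.

Each region is *marked* independently with probability $p$. In a marked region $g$, the cells receive independent depths in $\{0,\dots,J\}$, with $\Pr(\text{depth}\ge i)=2^gy_i$ for $1\le i\le J$. All other cells have depth $0$. Let $B_i$ be the union of the cells of depth at least $i$.

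To *expose* a set is to play the target action on it and a zero-reward action elsewhere. The logger proceeds as follows.

1. Expose the extra cell for $H$ rounds.
2. For $g=1,\dots,J$: expose each cell of region $g$ in turn for $2^{-g}/s^2$ rounds, called its *slot*. Then reveal the mark of the region and its cells of depth $0$, and expose those cells for $H$ rounds.
3. For $i=1,\dots,J-1$: expose $B_i$ for $y_i/(Js)^2$ rounds, called *probe $i$*. Then reveal $B_{i+1}$, and expose the cells of depth exactly $i$ for $H$ rounds.

This takes at most $s^{-8}$ rounds. Choose the largest $k$ with $s^{-8}\le N$, and pad the log with rounds of zero exposure. Then $J\asymp\log N/\log\log N$.

In world 1, the target action pays $1$ on $B_J$ and a fair coin elsewhere. In world 0 it always pays a fair coin, and each revelation is drawn from its world 1 conditional law given the transcript so far.

**The worlds are close.** The stages of length $H$ contribute nothing to $\mathrm{KL}(P_1\|P_0)$.

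Consider the slots of region $g$, whose data are independent of the earlier transcript. For a cell of depth $J$, the $\chi^2$ divergence of its slot from world 0 is
$$
(1+2^{-g}/M)^{2^{-g}/s^2}-1\le\frac{2\cdot4^{-g}}{Ms^2}.
$$
Averaging over the depth in a marked region multiplies this by $(2^gs)^2$, which gives at most $2/M$. The $M$ slots are independent given the mark, so together they have divergence at most $e^2-1$. Averaging over the mark multiplies this by $p^2$. All slots therefore contribute at most $Jp^2(e^2-1)<0.064$.

In probe $i$, a cell of $B_i$ with no earlier observed reward of the target action has depth $J$ with conditional probability $s/y_i$. Its reward contributes at most $(s/y_i)^2$. The expected mass of $B_i$ is $pJy_i$, so these rewards contribute at most $p$ over all probes.

Each cell can be exposed in at most $s^{-2}$ slot or probe rounds. The expected number of repeated observations in those rounds is thus at most $s^{-4}/M=s$, and each contributes at most $1$.

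For large $k$ we conclude that $\mathrm{KL}\le0.08$ and $\mathrm{TV}\le0.2$.

**Typical realizations.** Call a realization *typical* if two conditions hold: the number of marked regions lies in $[k/20,k/5]$, and each $B_i$ has mass in $[y_i/2,2y_i]$ within each marked region. The relevant cell counts are binomial with mean at least $s^{-4}$. By Chebyshev's inequality and a union bound, the probability of a typical realization in world 1 tends to $1$.

In a typical realization, $B_i$ has mass at most $ky_i$, and the value in world 1 is at least $\frac12+ks/80$.

**A typical exposure law $\nu$ is easy.** Consider any problem whose exposure law is $\succeq\nu$. Say that a pair $z$ holds an *$i$-ticket*, for $1\le i\le J$, if $u_n(z)=1$ throughout the slot of some cell of depth exactly $i$. Use the allocation $\gamma_n=\min\{c_nu_n,\,1-\Gamma_{n-1}\}$, where
$$
c_n=\begin{cases}1/H&\text{in stages of length }H,\\2^gs^2/J&\text{in the slots of a marked region }g,\\(Js)^2/y_i&\text{in probe }i,\text{ if }z\text{ holds no }i\text{-ticket},\\0&\text{otherwise.}\end{cases}
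$$
This allocation is predictable, because the benchmark estimator is designed for the fixed law $\nu$.

Couple each pair to a cell whose trajectory it dominates. We first check that $\Gamma_N=1$ for almost every pair.

- If the cell has depth below $J$, the pair is filled by the end of that cell's stage of length $H$.
- If the cell has depth $J$ and the pair holds all $J$ tickets, it is filled during the slots, since each ticket supplies $1/J$.
- Otherwise the cell has depth $J$, so the pair holds a $J$-ticket and lacks an $i$-ticket for some $i<J$. It is filled by the end of probe $i$.

Next, $\sigma^2\le\sum_nP_\pi[c_n\gamma_n]$, and this sum has three parts.

- The stages of length $H$ contribute at most $1/H=s^2/J$ in total.
- During the slots of a marked region $g$, unfilled pairs have cells in regions $g,\dots,J$ or in $B_1$. Their mass is at most $3\cdot2^{-g}$, so the region contributes at most $3s^2/J$.
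- During probe $i$, unfilled pairs with no $i$-ticket have cells in $B_{i+1}$. The probe contributes at most $ky_{i+1}(Js)^2/y_i=ks^2/J^2$.

Thus $\sigma^2\le(1+3k/5+k)s^2/J\le2s^2/k$. By (4), $\sum_nW_nr_n-V$ is a sum of martingale differences with second moment at most $2s^2/k$. Chebyshev's inequality gives
$$
\mathcal R_\alpha(\nu)\le s\sqrt{2/(\alpha k)}.
$$

**Conclusion.** The event $|\hat V-\frac12|\le F\mathcal R_\alpha(\nu)$ has probability at least $1-\alpha$ in world 0, and hence at least $0.8-\alpha$ in world 1. So with positive probability in world 1, the realization is typical and $\hat V$ is within $F\mathcal R_\alpha(\nu)$ of both $\frac12$ and $V$. Therefore
$$
2Fs\sqrt{2/(\alpha k)}\ge ks/80 .
$$
This gives $F\ge\sqrt\alpha\,J^{3/4}/230$. ∎

## E Proof of Theorem 4

(a) By Theorem 1 and a union bound, all of the intervals contain their values and satisfy their width bounds with probability at least $1-\alpha$. On this event,
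$$
V(\hat\pi)\ge\min I(\hat\pi)\ge\min I(\pi)\ge V(\pi)-12\,\varepsilon_b(\nu_\pi).
$$

(b) Take a ladder of height $\varepsilon\ge\max\{N^{-1/2},\,0.8\,\varepsilon_b(\nu)\}$, and set
$$
\Delta=\frac\varepsilon4\min\Big\{1,\sqrt{\frac d{bK}}\Big\}.
$$
Modify the construction of Appendix C in three ways.

- Add to the context an independent uniform group label in $\{1,\dots,d\}$, with a separate array $\xi$ for each group.
- Replace the value $1$ in (5) by $\frac12$.
- Let action 2 pay a coin with mean $\frac12+\frac\Delta2$.

Let $\Pi$ consist of all maps from groups to actions. Since $\nu$ is carried by $[0,\frac12]^N$, the exposure law of action 1 still dominates $\nu$ in every group. Action 2 always has propensity at least $\frac12$. Hence $\nu_\pi\succeq\nu$ for every $\pi\in\Pi$.

For $\omega\in\{0,1\}^d$, run world $\omega_g$ in group $g$. The likelihood factors over groups, so the conditional law used to draw the columns for group $g$ does not depend on the other coordinates of $\omega$.

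A round falls in group $g$ with probability $1/d$. The calculation in (6) therefore bounds the relative entropy from $\omega_g=1$ to $\omega_g=0$, with the other coordinates fixed, by
$$
\frac{N^2}M+\frac{8\Delta^2Kb}{d\,\varepsilon^2}\le\frac{N^2}M+\frac12 .
$$
For large $M$ the total variation distance is at most $3/5$. Under a uniform $\omega$, any rule thus picks the worse action in each group with probability at least $1/5$.

Each mistake costs $\Delta/(2d)$. The regret has mean at least $\Delta/10$ and never exceeds $\Delta/2$, so it is at least $\Delta/20$ with probability at least $1/10$. The same then holds for some fixed $\omega$ and fixed arrays in the groups with $\omega_g=1$. Substituting $\Delta$ gives the claim. ∎
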